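# Near-Optimal Paths in Hostile Environments with Obstacles That Can Be Followed

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives approximation guarantees for the problem, introduced by Banfi, Shree, and Campbell, of crossing a graph within a deadline $T$ while minimizing the risk of interception by unobserved Markovian obstacles. We assume that the obstacles intercept on contact, are no faster than the agent, and obey the same transition probabilities wherever they can meet. The graph, the Markov chains, and the number of obstacles are otherwise arbitrary, and running times are measured with $T$ in unary. The problem remains NP-hard, but we show that the minimum risk can be approximated within $1+\varepsilon$ in quasi-polynomial time, and within $O(\log T)$ by one shortest path computation. If any one of the three assumptions is dropped, even a polylogarithmic approximation is NP-hard. Both algorithms extend to any fixed interception range when all obstacles follow one lazy walk whose transition probabilities along edges are bounded below by a constant. In that case the approximation scheme incurs an additional inverse-polynomial additive error.

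## 1. Introduction

In this paper we study how well an agent can plan a path among moving threats that it cannot see. We adopt the Path Planning in Hostile Environments (PPHE) model of Banfi, Shree, and Campbell (2020). An agent must reach a goal vertex by a deadline, while obstacles, such as guards on patrol, move according to known Markov chains. The objective is to make an interception as unlikely as possible.

The difficulty is that risk does not add up along a path. Ten dangerous steps may expose the agent to ten different trajectories of a guard, or ten times to the same one. Telling these cases apart requires the whole belief about the guard, and there are exponentially many such beliefs. Banfi et al. prove that PPHE is NP-hard, and give an exact mixed-integer program and heuristics without approximation guarantees. They propose, as a research direction, to exploit limits on the obstacles' speed or interception range, while cautioning that their hardness result applies to very simple instances.

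We show that such limits, combined with a common law of motion, change the approximability of the problem completely. The reason is that the agent can walk in a guard's footsteps. Suppose that a guard at a place and time $a$ is likely to show up later at $b$, compared with the overall traffic at $b$. Then there is a safe route from $a$ to $b$. Hence *every strong dependence between two distant parts of a path reveals a shortcut between them*. Once these shortcuts are taken, only weak dependencies remain, and a polylogarithmic amount of memory suffices to account for them. No mixing, reversibility, discounting, or planarity is needed.

Section 2 defines the problem and states the results. Section 3 constructs the shortcuts and derives the logarithmic approximation. Section 4 presents the approximation scheme, which is our main result. Sections 5 and 6 discuss related work and open questions, and Appendix A contains the hardness proofs.

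## 2. Problem Setting

Section 2.1 recalls the model, Section 2.2 defines the two classes of instances we consider, and Section 2.3 states our results. Section 2.4 comments on the assumptions.

### 2.1 Environment, Agent, and Obstacles

Let $G=(V,E)$ be a connected undirected graph with distance $\mathbf d$, start $v_s$, goal $v_g\neq v_s$, and deadline $T\ge \mathbf d(v_s,v_g)$. A *point* is a pair $(v,t)$ of a vertex and a time step, and $X=V\times\{1,\dots,T\}$. We write $(u,t)\to(v,t+1)$ when $\mathbf d(u,v)\le1$. A *feasible path* is a sequence $\pi=(\pi_1,\dots,\pi_\ell)$ in $X$ with
$$(v_s,0)\to\pi_1\to\dots\to\pi_\ell=(v_g,\ell).$$
We also regard $\pi$ as a set of points.

Each obstacle $d\in D$ exists with probability $p_d$. If it exists, it starts from a given distribution on $V$ and moves according to a stochastic matrix $M^d$. It intercepts an agent located at $(v,t)\in X$ if it occupies a vertex of a given set $N^d(v)$ at step $t$. Obstacles are independent, and all data are rational. A static obstacle covering one vertex is treated as a member of $D$ with the identity matrix and $N^d(v)=\{v\}$. We do not consider larger static obstacles.

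Let $x_d(\pi)$ be the probability that $d$ exists and intercepts $\pi$. The *risk* and the *exposure* of $\pi$ are
$$R(\pi)=1-\prod_{d\in D}\bigl(1-x_d(\pi)\bigr),\qquad x(\pi)=\sum_{d\in D}x_d(\pi).$$
They satisfy
$$\frac{x(\pi)}{1+x(\pi)}\le 1-e^{-x(\pi)}\le R(\pi)\le x(\pi).\tag{1}$$

**Problem 1 (PPHE).** *Find a feasible path of minimum risk $R^*$.*

We write $I$ for the size of the instance with $T$ in unary. Polynomial time in $I$ is what Banfi et al. call pseudo-polynomial time.

### 2.2 Followable and Diffusive Instances

**Definition 1.** An instance is *followable* if the following conditions hold.

1. **Contact:** $N^d(v)=\{v\}$ for all $d$ and $v$.
2. **Speed:** $M^d_{uv}>0$ implies $\mathbf d(u,v)\le 1$.
3. **Consistency:** if two obstacles each have positive probability of occupying $v$ at the same step, then their matrices have the same row $v$.

**Definition 2.** Let $0<\kappa\le 1/2$ and let $r\ge0$ be an integer. An instance is *$(\kappa,r)$-diffusive* if all obstacles have the same matrix $M$ and the same interception sets $N(v)=\{u:\mathbf d(u,v)\le r\}$, where $M_{uv}\ge\kappa$ if $\mathbf d(u,v)\le1$ and $M_{uv}=0$ otherwise.

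In both classes, the existence probabilities and initial distributions are arbitrary. To treat the classes together, we set $\beta=\kappa^{-r}$ for diffusive instances, and $r=0$, $\beta=1$, $N(v)=\{v\}$ for followable ones.

**Example 1.** Let $G$ consist of two internally disjoint lanes of length $T\ge 2$ from $v_s$ to $v_g$, with one obstacle that intercepts on contact. With probability $1/T$, it starts at $v_s$, walks along the first lane, and stops just before $v_g$. With probability $(T-1)/(2T)$, it stands still inside the second lane. Otherwise it does not exist.

The history-independent heuristic of Banfi et al. charges the first lane $T-1$ times and chooses the second. Replanning cannot undo the first step. The resulting risk is $(T-1)/2$ times the optimum, although the instance is followable.

### 2.3 Approximation and Complexity Results

**Theorem 1.** *There is a deterministic algorithm that, given $\varepsilon\in(0,1]$, runs in time $\exp(O(\varepsilon^{-5}\log^7 I))$ and returns a feasible path $\pi$ such that*

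*(a) $R(\pi)\le(1+\varepsilon)R^*$, if the instance is followable;*

*(b) $R(\pi)\le R^*+\varepsilon\max\{R^*,1/I\}$, if the instance is $(\kappa,r)$-diffusive.*

*In case (b), the constant in the running time depends on $\kappa$ and $r$.*

In both cases, the probability of survival is within $\varepsilon$ of the optimum. The guarantee is much stronger than this when the optimal risk is small.

**Theorem 2.** *Let $\rho=2\beta(1+\ln 2T)$. For a followable or diffusive instance, $O(|V||E|T^2+|D||E|T)$ arithmetic operations suffice to compute a feasible path $\pi$ and a number $W$ with*
$$\frac{W}{\rho+W}\le R^*\le R(\pi)\le\min\{1,W\}.$$
*In particular, $R(\pi)\le(1+\rho)R^*$. The path is optimal if the instance is followable and has one obstacle with deterministic motion and an arbitrary initial distribution.*

The next two results show that approximation is necessary, and that no condition of Definition 1 can simply be removed.

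**Theorem 3.** *PPHE is NP-hard on followable instances with one obstacle and $T\le|V|$. On these instances it has no fully polynomial-time approximation scheme unless P = NP.*

**Theorem 4.** *For every $\alpha\in(0,1)$, it is NP-hard to approximate $R^*$ within $2^{(\log I)^{1-\alpha}}$ on instances with one dynamic obstacle with deterministic motion, in each of the following cases:*

*(a) Conditions 2 and 3 hold, and the obstacle has interception range 1;*

*(b) Conditions 1 and 3 hold, and the obstacle moves at most two edges per step;*

*(c) Conditions 1 and 2 hold, and there are also single-vertex static obstacles, which the dynamic one may pass through.*

Thus Theorem 1(a) extends to none of these cases unless NP has quasi-polynomial-time algorithms.

### 2.4 Remarks

Condition 3 is vacuous for one obstacle. It holds for any number of obstacles sharing a matrix, and also for obstacles with different matrices that can never meet.

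Diffusive instances include guards that stay put with probability $1/2$, otherwise move to a uniformly random neighbor, and see into adjacent vertices. Here $r=1$ and $\kappa=1/(2\Delta)$, where $\Delta$ is the maximum degree. This is the guard model in the indoor experiments of Banfi et al. Those experiments also include static obstacles and exceptions for large rooms, which Definition 2 does not cover.

## 3. A Shortest Path Algorithm

### 3.1 Hitting Probabilities

In both classes, all obstacles follow one Markov chain on points. In a followable instance, the transition from $(v,t)$ uses the row shared by the obstacles that can be there. If none can, we let the chain stay at $v$. In a diffusive instance the chain uses $M$, and we also allow points later than $T$.

Let $g(a,b)$ be the probability that this chain, started at $a$, visits $b$. Thus $g(a,a)=1$, and $g(a,b)=0$ if $b\ne a$ is not later than $a$. For a finite set $A$ of points, let $h_d(A)$ be the probability that $d$ exists and visits $A$. Put
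$$m_d(b)=h_d(\{b\}),\qquad h=\sum_d h_d,\qquad m=\sum_d m_d.$$
For $a=(v,t)$ let $N(a)=N(v)\times\{t\}$, and extend $N$ to sets by union. The formula $x_d(A)=h_d(N(A))$ extends $x_d$ and $x$ to sets of points. Both are monotone and subadditive.

The following facts are classical in the potential theory of Markov chains (Kemeny, Snell, & Knapp, 1976).

**Lemma 1.** *Let $A$ be a finite set of points.*

*(a) If $y\ge0$ is finitely supported and $\sum_b g(a,b)y(b)\ge\alpha$ for all $a\in A$, then $\alpha\,h_d(A)\le\sum_b m_d(b)y(b)$ for every $d$.*

*(b) For $b\in A$, let $e(b)$ be the probability that the chain started at $b$ visits no later point of $A$. Then*
$$\sum_{b\in A}g(a,b)e(b)=1\quad(a\in A),\qquad \sum_{b\in A}m_d(b)e(b)=h_d(A).$$

*Proof.* (a) Sum $y$ over the points visited by $d$, taking the sum to be zero if $d$ does not exist. Its expectation is $\sum_b m_d(b)y(b)$. Given that $a$ is the first point of $A$ visited, its expectation is at least $\alpha$ by the Markov property.

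(b) Partition the trajectories according to the last point of $A$ they visit. □

A positive interception range can be traded for a delay. For $a=(v,t)$, put $a^+=(v,t+r)$. Then
$$h(A^+)\le x(A)\le\beta\,h(A^+),\qquad |N(v)|\le\beta.\tag{2}$$
This is trivial for followable instances. For diffusive ones, $(M^r)_{uv}$ is at least $\kappa^r$ if $\mathbf d(u,v)\le r$ and is zero otherwise, which bounds $|N(v)|$. An obstacle visiting $a^+$ was in $N(a)$ exactly $r$ steps earlier. Conversely, if its first visit to $N(A)$ lies in $N(a)$, it then visits $a^+$ with probability at least $\kappa^r$.

### 3.2 Following an Obstacle

For $a,b\in X$ with $g(a,b)>0$, define
$$w(a,b)=\beta\,\frac{m(b^+)}{g(a,b)}.$$
For followable instances this is just $m(b)/g(a,b)$.

**Lemma 2.** *If $g(a,b)>0$, the agent has a walk $Z(a,b)$ from $a$ to $b$ with $x(Z(a,b))\le w(a,b)$. It can be computed greedily from $g(\cdot,b)$.*

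*Proof.* If $c$ is earlier than $b$, then $g(c,b)$ is a weighted average of $g(c',b)$ over the points $c'$ to which the chain can move from $c$. Start at $a$ and repeatedly move to such a $c'$ maximizing $g(c',b)$. These moves are legal for the agent, and $g(\cdot,b)$ never decreases. At the time step of $b$ its value is positive, so the walk has reached $b$.

Every point $c$ of the walk $Z$ has $g(c^+,b^+)=g(c,b)\ge g(a,b)$. The equality holds because either $r=0$ or the chain is time-homogeneous. Lemma 1(a), with $y$ the indicator of $b^+$, gives $h(Z^+)\le m(b^+)/g(a,b)$. Now apply (2). □

The bound does not depend on the length of the walk, although the walk may be exposed at every step.

### 3.3 The Algorithm and Its Analysis

An *itinerary* is a sequence of pairs $(a_1,b_1),\dots,(a_k,b_k)$ of points of $X$ such that $(v_s,0)\to a_1$, $g(a_i,b_i)>0$, $b_i\to a_{i+1}$, and $b_k$ is at the goal. Its weight is $\sum_i w(a_i,b_i)$.

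> **Algorithm 1.**
> 1. Compute $m$ and $g$.
> 2. Find an itinerary of minimum weight $W$.
> 3. Return $W$ and the concatenation of the walks $Z(a_i,b_i)$.

*Proof of Theorem 2.* Computing $m$ and the common chain takes $O(|D||E|T+|V||E|)$ operations, and each $g(\cdot,b)$ takes $O(|E|T)$ by backward recursion. Step 2 is a shortest path problem in an acyclic graph with two copies of each point and $O(|V|^2T^2)$ arcs. By Lemma 2, the returned path has exposure at most $W$.

We claim that $W\le\rho\,x(\pi)$ for every feasible $\pi=(\pi_1,\dots,\pi_\ell)$. Apply Lemma 1(b) to $A=\pi^+$, and write
$$e_j=e(\pi_j^+),\qquad \nu_j=m(\pi_j^+)e_j,\qquad Y=\sum_j\nu_j=h(\pi^+)\le x(\pi).$$
If $Y=0$, the pairs $(\pi_j,\pi_j)$ form an itinerary of weight zero. Otherwise, put $\varphi(i,j)=\sum_{k=i}^j(\nu_k+Y/T)$. For fixed $i$, summing over those $j\ge i$ with $g(\pi_i,\pi_j)>0$ gives
$$\sum_j g(\pi_i,\pi_j)e_j\,\frac{w(\pi_i,\pi_j)}{\varphi(i,j)}
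=\beta\sum_j\frac{\nu_j}{\varphi(i,j)}
\le\beta\Bigl(1+\ln\frac{\varphi(i,\ell)}{\varphi(i,i)}\Bigr)\le\frac\rho2 .$$
Here we used $(z-z')/z\le\ln(z/z')$ for $z\ge z'>0$, together with $\varphi(i,\ell)\le2Y$ and $\varphi(i,i)\ge Y/T$.

The coefficients $g(\pi_i,\pi_j)e_j$ sum to one. Hence some $j\ge i$ has $w(\pi_i,\pi_j)\le(\rho/2)\varphi(i,j)$. Start with $i=1$, select such a pair, and continue from $j+1$. The selected intervals partition $\{1,\dots,\ell\}$, so the itinerary has weight at most $(\rho/2)\varphi(1,\ell)\le\rho Y$. This proves the claim.

By (1), $R^*\ge W/(\rho+W)$. The ratio follows from $\min\{1,W\}\le(1+\rho)W/(\rho+W)$.

Finally, suppose that the instance is followable and motion is deterministic. For each $i$, exactly one $j$ has $g(\pi_i,\pi_j)=e_j=1$, and then $w(\pi_i,\pi_j)=\nu_j$. Selecting these pairs gives $W\le x(\pi)$. With one obstacle, risk equals exposure, so the returned path is optimal. □

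## 4. An Approximation Scheme

Algorithm 1 pays separately for every part of the path. To remove the logarithm, we pay separately only for very cheap shortcuts. The rest of the path is covered by a shared collection of *tokens*, which supplies the function $y$ in Lemma 1(a). The planner works backwards in time and remembers only a small sample of the tokens it has placed.

### 4.1 Shortcuts for a Positive Range

This subsection is needed only for diffusive instances. For followable ones, the next lemma holds with $\Lambda=1$ and $\tau=0$ by the definition of $w$.

**Lemma 3.** *Let $0<\xi\le1$. There are $\Lambda\ge1$, depending only on $\kappa$ and $r$, and an integer $\tau=O_{\kappa,r}(\log(2|D|/\xi))$ with the following property. If $b$ is at least $\tau$ steps later than $a$, and $a'\in N(a)$, $b'\in N(b)$ satisfy $g(a',b')\ge\xi$, then $g(a,b)>0$ and*
$$w(a,b)\le\Lambda\,\frac{m(b')+\xi}{g(a',b')}.$$

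*Proof.* Write $M=\kappa\,\mathrm{Id}+(1-\kappa)\widetilde M$ with $\widetilde M$ stochastic, and expand $M^t$ binomially. For $k<t$, the coefficient of $\widetilde M^k$ in $M^t$ is $\kappa t/(t-k)$ times its coefficient in $M^{t-1}$. This factor is at most 2 when $t-k\ge\kappa t/2$. The remaining coefficients sum to at most $e^{-\kappa t/8}$ by the Chernoff bound. Hence $(M^t)_{uv}\le2(M^{t-1})_{uv}+e^{-\kappa t/8}$. Iterating, for $t\ge 2r$,
$$(M^t)_{uv}\le4^r\bigl((M^{t-2r})_{uv}+e^{-\kappa(t-2r)/8}\bigr).\tag{3}$$

Take the least $\tau\ge2r$ with $4^r|D|e^{-\kappa(\tau-2r)/8}\le\xi/2$. Let $a=(u,s)$, $a'=(u',s)$, $b=(v,t)$, and $b'=(v',t)$. The chain can spend its first $r$ steps going from $u$ to $u'$, and its last $r$ steps going from $v'$ to $v$. By (3),
$$g(a,b)\ge\kappa^{2r}(M^{t-s-2r})_{u'v'}\ge\kappa^{2r}4^{-r}\,g(a',b')/2.$$
Applying (3) at time $t+2r$ and averaging over the initial distributions gives
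$$\kappa^r m(b^+)\le m\bigl((v',t+2r)\bigr)\le4^r\bigl(m(b')+\xi\bigr).$$
The lemma follows with $\Lambda=2(2/\kappa)^{4r}$. □

### 4.2 Tokens

Fix an accuracy $0<\delta\le1/4$ and a guess $B>0$ for the exposure of an optimal path. Set
$$U=\frac{\delta B}{\beta T},\qquad L=\lceil\beta T(1+1/\delta)\rceil,\qquad \xi=\min\{U,1/L\}.$$
Take $\Lambda$ and $\tau$ from Lemma 3, and put $\theta=\delta/(2\Lambda)$.

A *token* at $b\in X$ has size $\sigma(b)=\min\{1,U/m(b)\}$, with $\sigma(b)=1$ if $m(b)=0$. Its *influence* on a point $a$ and its *cost* for obstacle $d$ are
$$f(a,b)=g(a,b)\sigma(b),\qquad c_d(b)=m_d(b)\sigma(b).$$
Note that $\sum_d c_d(b)\le U$. Several tokens may share a point, and sums over tokens count multiplicity. By Lemma 1(a), if a collection of tokens has total influence at least $\alpha>0$ on every point of $N(A)$, then
$$x_d(A)\le\frac1\alpha\sum_{\text{tokens }b}c_d(b)\qquad\text{for all }d.\tag{4}$$

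### 4.3 Remembering the Tokens

Consider a stream of at most $L$ tokens. The *age* of a token is one plus the number of tokens read after it. We show that a small memory suffices to estimate the total influence on a point, provided that old tokens have little influence on it individually.

**Lemma 4.** *There is a deterministic automaton that reads the stream, whose states $s$ we call sketches, together with numbers $\Phi_s(a)$ for $a\in X$, with the following properties. If the stream leads to $s$, then:*

*(i) $\Phi_s(a)\le\sum_b f(a,b)+\delta$, where the sum is over the stream;*

*(ii) $\Phi_s(a)\ge\sum_b f(a,b)-\delta$, provided that $f(a,b)\le1/(\theta\cdot\mathrm{age}(b))$ for every token $b$;*

*(iii) any other stream leading to $s$ has the same length $n$, and for each $d$ the two totals $\sum_b c_d(b)$ differ by at most $\delta^2Un$.*

*The number of sketches and the construction time are $\exp(O(\delta^{-4}\log^7(I/\delta)))$, with constants depending only on $\kappa$ and $r$.*

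*Proof.* Let $H=\lfloor\log_2L\rfloor+1$ and $\eta=\delta\theta/(2H^2)$. Let $\mathcal F$ consist of the following functions from $X$ to $[0,1]$:
$$F_{a,i}(b)=\min\{1,\theta2^if(a,b)\}\quad(a\in X,\ 0\le i<H),\qquad F_d(b)=c_d(b)/U\quad(d\in D).$$
Put $k=\lceil\eta^{-2}\ln(2|\mathcal F|)\rceil$. For every tuple of points, there is a $k$-tuple on which every $F\in\mathcal F$ has the same average up to $\eta$. Indeed, by the inequality of Hoeffding (1963), $k$ independent samples fail with probability at most $2|\mathcal F|e^{-2k\eta^2}<1$.

The automaton divides the stream into consecutive *buckets*. A bucket of level $i$ stands for $2^i$ tokens and stores one $k$-tuple. A new token forms a bucket of level 0, which stores $k$ copies of its point. Whenever a level has three buckets, the two oldest are merged into one of the next level. The new bucket stores the lexicographically first $k$-tuple that approximates their $2k$ stored points as above. The sketch is the list of levels and stored tuples.

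After each token has been processed, every level from 0 to the highest one in use has one or two buckets. So there are at most $2H$ buckets, and a token in a bucket of level $i$ has age at least $1+\sum_{j<i}2^j=2^i$. By induction on $i$, the average of any $F\in\mathcal F$ over the stored tuple is within $i\eta\le H\eta$ of its average over the tokens of the bucket.

Define $\Phi_s(a)$ as $1/\theta$ times the sum, over all buckets, of the stored average of $F_{a,i}$, where $i$ is the level of the bucket. Replacing stored averages by true ones changes this by at most $2H^2\eta/\theta=\delta$, and yields
$$\sum_b\min\Bigl\{\frac1{\theta\,2^{\mathrm{level}(b)}},\,f(a,b)\Bigr\}.$$
This proves (i). Under the hypothesis of (ii), every minimum equals $f(a,b)$, which proves (ii).

The levels determine $n$. Using $F_d$, the sketch determines $\sum_bc_d(b)$ up to $H\eta Un$. Since $2H\eta\le\delta^2$, this proves (iii).

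There are at most $(|X|^k+1)^{2H}$ sketches, with $H=O(\log(I/\delta))$ and $k=O(\delta^{-4}\log^5(I/\delta))$. Each merge is computed by enumerating the $|X|^k$ tuples. □

### 4.4 The Planning Graph

A *configuration* is a triple $(a,s,Q)$. Here $a$ is the first point of the final segment of the path built so far, or $\bot$ if this segment is empty, and $s$ is a sketch. The *buffer* $Q$ is a multiset of at most $L$ tokens located on at most $\beta(\tau+1)$ distinct points. We write $b\to\bot$ when $b\in X$ is at the goal.

The following moves are available from $(c,s,Q)$, subject to the size limits on the buffer and the stream.

- **Place**, at cost 0: add any token to $Q$.
- **Store**, at cost 0: remove a token from $Q$ and feed it to the automaton.
- **Step**, at cost 0: replace $c$ by a point $a\in X$ with $a\to c$, provided that
$$\Phi_s(a')+\sum_{b\in Q}f(a',b)\ge1-\delta\qquad\text{for all }a'\in N(a).$$
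- **Jump**, at cost $w(a,b)$: replace $c$ by $a\in X$, where $g(a,b)>0$ and $b\to c$.

A *route* is a sequence of moves from $(\bot,\text{empty sketch},\emptyset)$ to a configuration $(a,s,\emptyset)$ with $(v_s,0)\to a$. We call $s$ its *final sketch*. A route defines a feasible path: each Step prepends the point $a$, and each Jump prepends the walk $Z(a,b)$.

The next lemma is the core of the argument. It says that every path can be converted into a route at almost no extra cost.

**Lemma 5.** *Let $\pi$ be feasible with $x(\pi)\le B$. There is a route whose number of tokens $n$ satisfies $Un\le x(\pi)+\delta B$, whose cost is at most $\delta Un$, and whose tokens satisfy $\sum_bc_d(b)\le x_d(\pi)+\delta B$ for every $d$.*

*Proof.* **Choosing the tokens.** Apply Lemma 1(b) to $A=N(\pi)$, which has at most $\beta T$ points. Put $\lceil e(b)/\sigma(b)\rceil$ tokens at each $b\in A$. This number is at most $m(b)e(b)/U+1$. Hence $Un\le x(\pi)+\delta B$ and $n\le L$.

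The total size of the tokens at $b$ lies between $e(b)$ and $e(b)+\sigma(b)$. The upper bound gives $\sum_bc_d(b)\le x_d(\pi)+\beta TU=x_d(\pi)+\delta B$. The lower bound shows that the tokens with time at least $i$ have total influence at least 1 on every point of $N(\pi_i)$.

**Choosing the jumps.** Let $n[i,j]$ be the number of tokens with times in $[i,j]$. Scan $\pi$ forwards from $i=1$. Suppose that there are $j\ge i+\tau$, $a'\in N(\pi_i)$, and $b'\in N(\pi_j)$ with
$$\theta\,n[i,j]\,f(a',b')>1.\tag{5}$$
Then call $[i,j]$ a *jump interval* and continue from $j+1$. Otherwise, call $i$ *regular* and continue from $i+1$.

In case (5), we have $g(a',b')\ge f(a',b')>1/L\ge\xi$. Lemma 3 gives $g(\pi_i,\pi_j)>0$ and
$$w(\pi_i,\pi_j)\le\Lambda\frac{(m(b')+\xi)\sigma(b')}{f(a',b')}\le\frac{2\Lambda U}{f(a',b')}<\delta U\,n[i,j].$$
The jump intervals are disjoint, so these weights sum to at most $\delta Un$.

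**Building the route.** For $i=\ell,\dots,1$, do the following.

1. Place the tokens of time $i$.
2. Store the tokens of time $i+\tau$, if any.
3. If $i$ is regular, Step to $\pi_i$. If $[i,j]$ is a jump interval, Jump using the pair $(\pi_i,\pi_j)$.

At the end, store the remaining tokens. Tokens inside jump intervals are placed too, since earlier points may rely on them. The buffer never spans more than $\tau+1$ time steps, so it respects its size limit.

It remains to check that the Step at a regular index $i$ is allowed. At that moment, the tokens in the buffer and the stream are exactly those with time at least $i$. A token $b'$ in the stream has some time $j\ge i+\tau$, and its age is at most $n[i,j]$. Since (5) fails, $f(a',b')\le1/(\theta\cdot\mathrm{age}(b'))$ for every $a'\in N(\pi_i)$. The true total influence on $a'$ is at least 1, so Lemma 4(ii) gives the required inequality. □

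Conversely, any route that ends with the same sketch, and costs no more, is almost as safe as $\pi$.

**Lemma 6.** *Let $\pi$ be feasible with $x(\pi)\le B$, and let $s$ be the final sketch of the route in Lemma 5. The path $\pi'$ defined by a cheapest route with final sketch $s$ satisfies $R(\pi')\le R(\pi)+17\delta B$.*

*Proof.* By Lemma 4(iii), the cheapest route also has $n$ tokens, where $Un\le x(\pi)+\delta B\le5B/4$. Let $C_d$ be their total cost for $d$. Then
$$\sum_dC_d\le Un,\qquad C_d\le x_d(\pi)+\delta B+\delta^2Un\le x_d(\pi)+2\delta B.$$

Let $A$ be the set of points added by Steps. By Lemma 4(i), the tokens of the route have total influence at least $1-2\delta$ on every point of $N(A)$. By (4), $x_d(A)\le C_d/(1-2\delta)\le(1+4\delta)C_d$. By Lemma 2, the rest of $\pi'$ has exposure at most the cost of the route, which is at most $\delta Un$. Therefore
$$x(\pi')\le Un+5\delta Un\le x(\pi)+8\delta B,\qquad x_d(\pi')\le C_d+5\delta Un\le x_d(\pi)+9\delta B.\tag{6}$$

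Now consider $\Psi(q)=1-\prod_d(1-q_d)$ on $[0,1]^D$. Its partial derivatives are
$$\partial_d\Psi=P_0+P_d,\qquad P_0=\prod_{d'}(1-q_{d'}),\qquad P_d=q_d\prod_{d'\ne d}(1-q_{d'}).$$
The numbers $P_0$ and $P_d$ are probabilities of disjoint events. By (6), the derivative of $\Psi$ along the segment from $(x_d(\pi))_d$ to $(x_d(\pi'))_d$ is at most $8\delta BP_0+9\delta B\sum_dP_d\le17\delta B$. □

### 4.5 The Complete Algorithm

> **Algorithm 2.**
> 1. Run Algorithm 1 and keep its path as a candidate. If $W=0$, return it.
> 2. Set $\delta=1/\lceil34(1+\ln(2/\varepsilon))/\varepsilon\rceil$. Let $B_0$ be the least positive value of $m$ on $X$ in the followable case, and $1/I$ in the diffusive case.
> 3. For each $B\in\{B_0,2B_0,4B_0,\dots\}$ with $B\le2|D|$, build the planning graph. For each attainable final sketch, add the path of a cheapest route to the candidates.
> 4. Evaluate the risk of each candidate exactly, and return the best one.

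*Proof of Theorem 1.* The values of $m$ and $g$ have polynomially many bits, so there are polynomially many guesses $B$. Each planning graph has at most $(|X|L+1)^{\beta(\tau+1)}$ buffers. We have $\tau=0$ in case (a), and $\tau=O(\log(I/\delta))$ in case (b) because $B\ge1/I$. The risk of a candidate is computed in polynomial time by propagating each obstacle's distribution and removing the intercepting mass at each step. By Lemma 4, the total time is
$$\exp\bigl(O(\delta^{-4}\log^7(I/\delta))\bigr)=\exp\bigl(O(\varepsilon^{-5}\log^7I)\bigr).$$

If $R^*=0$, then $W=0$ and Step 1 returns an optimal path. If $R^*\ge1/(1+\varepsilon)$, every feasible path meets the guarantee. Otherwise, let $x^*$ be the exposure of an optimal path. By (1), $e^{-x^*}\ge1-R^*\ge\varepsilon/2$, and so
$$x^*\le(1+x^*)R^*\le\bigl(1+\ln(2/\varepsilon)\bigr)R^*.$$

Some guess satisfies $x^*\le B\le\max\{2x^*,B_0\}$. By Lemma 6, some candidate has risk at most $R^*+17\delta B$. If $B\le2x^*$, the error is at most $34\delta x^*\le\varepsilon R^*$. This always applies in case (a), where $x^*>0$ implies $x^*\ge B_0$. In case (b), the only other possibility is $B=1/I$, and then the error is at most $\varepsilon/I$. □

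## 5. Related Work

The closest work is that of Banfi et al. (2020), which supplies the model and the time-stamped view of the graph. Their NP-hardness proof uses several obstacles, some with interception range 1, so it does not imply Theorem 3. To the best of our knowledge, no approximation scheme or logarithmic approximation was known for PPHE, even with one obstacle satisfying Definition 1.

Planners for *uncertain environments* often make risk additive. Chance-constrained methods use a union bound over time (Blackmore, Ono, & Williams, 2011), and Limbu et al. (2026) plan against Markovian adversaries with additive costs derived from occupancy forecasts. Example 1 shows what additivity can lose when the objective is survival. Kaczmarczyk et al. (2026) study a different hostile setting, with many agents and deterministic traps. PPHE is also a structured unobservable Markov decision process, and general problems of that kind are hard to approximate (Lusena, Goldsmith, & Mundhenk, 2001).

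With *static threats*, the problem is related to minimum label path (Hassin, Monnot, & Segev, 2007) and minimum constraint removal (Hauser, 2014). Kumar et al. (2021) obtain a constant-factor approximation for connected obstacles in the plane, using planarity. The chain of parallel lanes in Appendix A is the usual way of encoding covering problems as label paths.

In the dual *moving target search* problem one maximizes the probability of a meeting (Eagle & Yee, 1990). That objective is submodular, and Chekuri and Pál (2005) give a quasi-polynomial logarithmic approximation for maximizing monotone submodular functions over walks. Their guarantee does not transfer to minimization.

Several of our *tools* are borrowed. In the followable case, $1/w$ is the Martin kernel, which Benjamini, Pemantle, and Peres (1995) use to estimate the hitting probability of a given set within a factor of two. Optimizing over the set is a discrete space-time relative of Chebotarev's problem on continua of minimum capacity (see Ortega-Cerdà & Pridhnani, 2008). Lemma 4 combines exponential histograms (Datar et al., 2002), merge-and-reduce summaries (Har-Peled & Mazumdar, 2004), and sparsification by sampling (Althöfer, 1994). Summarizing distant sources more coarsely is the idea of Barnes and Hut (1986). In their setting, physics provides the decay of influence with distance. Here no decay is assumed, and Lemmas 2 and 5 obtain it by rerouting the agent wherever it fails.

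## 6. Conclusions

We have shown that an agent can plan almost optimally, in quasi-polynomial time, against unobserved Markovian obstacles that it is able to follow. One shortest path computation already gives a logarithmic guarantee, together with a lower bound on the optimal risk. Removing any one of the three defining conditions rules out such guarantees under standard complexity assumptions, although a fixed interception range can be handled when the obstacles diffuse.

The main open question is whether followable instances admit a polynomial-time approximation scheme, or even a polynomial-time constant-factor approximation. By Theorem 1, they are not APX-hard unless NP has quasi-polynomial-time algorithms. The exponent in that theorem is too large for practical use. Algorithm 1, in contrast, is simple to implement, and its experimental evaluation remains to be done.

## Appendix A. Proofs of the Hardness Results

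Both reductions use the same layout. A *corridor* has junctions $v_s=J_0,J_1,\dots,J_k=v_g$. Consecutive junctions are joined by a *group* of internally disjoint *lanes*, each with $\ell$ edges. We set $T=k\ell$. The *level* of a corridor vertex is its distance from $v_s$ within the corridor. Some internal lane vertices are *marks*. With $\ell$ polynomially large, we can give all marks distinct even levels.

A *track* is an added path with one vertex on each level of some interval. It passes through prescribed marks, and its other vertices are new and called *private*. The dynamic obstacle starts on level 0 and climbs one level per step along tracks. Vertices with no specified move are absorbing. Unless stated otherwise, the obstacle exists with probability 1 and intercepts on contact.

No edge changes the level by more than one, so every feasible path is on level $t$ at step $t$. Every track edge has a private endpoint. Hence a feasible path that avoids private vertices simply chooses one lane from each group. We call it a *corridor path*.

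### Proof of Theorem 3

We reduce from unweighted MAX-CUT, which is NP-hard (Garey, Johnson, & Stockmeyer, 1976). Take a graph with vertices $1,\dots,k$ and $q\ge1$ edges. Put $K=2q+1$ and $\mu=1/(2qK)$. Group $i$ has two lanes, $(i,0)$ and $(i,1)$, so corridor paths correspond to cuts.

For each edge $\{i,j\}$ with $i<j$, and each $y\in\{0,1\}$, build a gadget as follows.

- Create an *early* mark on lane $(i,y)$ and a *late* mark on lane $(j,1-y)$.
- Add a main track from level 0 to level $T$ through both marks. Its private vertex just after the early mark is the *hub*.
- Add a feeder track from level 0 to the hub, and a drain track from the hub to level $T$. Their other vertices are new.

The obstacle starts at the foot of each main track with probability $\mu$, and at the foot of each feeder with probability $(K-1)\mu$. These probabilities sum to one. From a hub, it continues on the main track with probability $1/K$ and otherwise takes the drain. The instance is followable.

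Each mark is visited with probability $\mu$, and both marks of a gadget are visited with probability $\mu/K$. Visits to different gadgets are disjoint events. For each edge of the input graph, a corridor path contains one early and one late mark. They belong to the same gadget exactly when the edge is cut. A cut of size $C$ therefore has risk
$$2q\mu-C\mu/K.$$

A path leaving the corridor at a late mark cannot reach the goal. A path leaving it at an early mark enters a hub, and has risk at least $K\mu>2q\mu$. So optimal paths correspond to maximum cuts. Moreover, $R^*\le2q\mu$, and every suboptimal path has risk at least $R^*+\mu/K$. An approximation with $\varepsilon=1/(4qK)$ is therefore exact. □

### Proof of Theorem 4

We reduce from the following problem.

**RED-BLUE SET COVER**
INSTANCE: a family of sets of red and blue elements that covers all blue elements.
OBJECTIVE: choose a subfamily that covers all blue elements and as few red elements as possible.

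For every $\alpha\in(0,1)$, this problem is NP-hard to approximate within $2^{(\log n)^{1-\alpha}}$, where $n$ is the size of the instance (Carr et al., 2000; Dinur & Safra, 2004).

Create a group for each blue element, with one lane for each set containing it. On that lane, put one mark for each red element of the set. For each of the $q$ red elements, add a track from level 0 to level $T$ through all its marks. Red elements with no marks are discarded beforehand.

The obstacle starts at the foot of each track with unconditional probability $\mu$, specified below, and climbs deterministically. The risk of a corridor path is then $\mu$ times the number of red elements in the chosen sets. This is at most $q\mu$, and its minimum is $\mu$ times the optimum of the covering instance. It remains to keep the agent off the tracks.

**(a)** Let $P$ be the number of private vertices, and attach an absorbing leaf, on the same level, to each of them. Put $\mu=1/(q(P+1))$. Let the obstacle also start at each leaf with probability $q\mu$, and give it range 1. A path through a private vertex has risk at least $q\mu$. The risk of a corridor path is unchanged, because leaves are not adjacent to the corridor, and no two corridor or track vertices on the same level are adjacent.

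**(b)** Put $\mu=1/q$. Subdivide each track edge by a vertex of half-integer level, which the obstacle skips. A feasible path must gain a full level at every step, so it is a corridor path.

**(c)** Let the dynamic obstacle exist with probability $1/2$, so that $\mu=1/(2q)$. On every private vertex, put a static obstacle with existence probability $1/2$. A path through a private vertex has risk at least $1/2=q\mu$.

In each case, a feasible path that leaves the corridor can be replaced by any corridor path without increasing its risk. Approximation ratios are therefore preserved. Since $I$ is polynomial in $n$, the cited hardness result with $\alpha/2$ in place of $\alpha$ proves the theorem. □
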